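# Hierarchical Selection in Low-Rank Generalized Linear Mixed Models with Nearly as Many Active Effects as Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hui, Müller and Welsh (2017) gave an oracle property for hierarchical selection in generalized linear mixed models (GLMMs) with a fixed number of random effects and fewer fixed effects than clusters. In this article, we propose HEDGE (Hierarchical Effects selection by Debiased Greedy Estimation), which allows exponentially many candidate fixed and random effects. With $n$ clusters of fixed size and $p$ covariates, HEDGE is selection consistent and attains the oracle normal limit when the number $s$ of active covariates satisfies $s\log(np)\le n/(\log n)^{100}$. All $s$ covariates may carry a random effect. We assume independent and identically distributed clusters, sub-Gaussian covariates, bounded parameter norms, smoothness, identifiability and moment conditions, and a random effects covariance of bounded rank whose non-zero eigenvalues stay away from zero. Active effects must have size at least $(\log n)^4\{\log(np)/n\}^{1/2}$, which is optimal up to a power of $\log n$. We also show that penalized likelihood can lose its normal limit once $s/\sqrt n\to\infty$. The results are asymptotic, and the first step of HEDGE is a non-convex search.

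Keywords: bias correction, fixed effects, generalized linear mixed models, oracle property, random effects, variable selection

## 1 Introduction

When a generalized linear mixed model (GLMM) is fitted to longitudinal data, a random slope is usually retained only together with the corresponding fixed effect. Early penalties for joint selection (Bondell et al. (2010), Ibrahim et al. (2011)) did not enforce this hierarchy. Hui et al. (2017a) introduced the CREPE penalty to do so. Their main result is an oracle property for a local maximizer of the penalized likelihood, when the cluster size $m$ is bounded, the number of fixed effects grows more slowly than the number of clusters $n$, and the number of candidate random effects is fixed and less than $m$. They left the ultra high-dimensional case open, and expected its theory to require $m\to\infty$.

Most high-dimensional theory for joint selection concerns linear mixed models; see Fan and Li (2012), and Chen et al. (2026), who prove selection consistency under an irrepresentability condition. Thompson et al. (2025) impose the hierarchy through subset selection, and bound the Kullback-Leibler error for a diagonal covariance matrix. For non-normal responses, Hui et al. (2017b) obtain selection consistency by letting the cluster size grow, while Heiling et al. (2024) use a low-rank covariance to make computation with many random effects feasible. To our knowledge, no earlier paper proves an oracle property for GLMMs with bounded clusters in which the numbers of active fixed and random effects are both close to $n$.

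We propose an estimator, HEDGE, that has this property when the random effects covariance has bounded rank, under the conditions listed in Section 3. The rank is automatically bounded in the setting of Hui et al. (2017a). Their result is extended in three ways.

1. The numbers of candidate fixed and random effects may both be exponential in a power of $n$, even when $m=2$.
2. The numbers of active fixed and random effects may both be as large as $n/\log(np)$, divided by a power of $\log n$.
3. Active coefficients and random effect standard deviations may shrink at the rate $\{\log(np)/n\}^{1/2}$, multiplied by $(\log n)^4$.

No irrepresentability condition is used, and the rank, the sparsity and the covariate distribution are unknown. A new estimator is needed, since the normal limit can fail in this range both for CREPE and for maximum likelihood in the true model.

HEDGE relies on higher-order bias correction (Robins et al. (2008), Koltchinskii and Li (2023)). For a given model of dimension $d$, Lin et al. (2024) show that jackknifed Z-estimators are asymptotically normal when $d^{3/2}/n\to0$. Chang and Kuchibhotla (2026) reach $d\log^2(en)=o(n)$ for linear regression and precision matrices. Our correction is a sum over rooted trees, with independent data at each node and a single estimated inverse Jacobian. Corrections of this form are due to Bonhomme et al. (2026). We bound their variance when the order and the dimension grow together, and use them to find the model as well as to fit it. The search is analyzed by a greedy argument like that of Shalev-Shwartz et al. (2010). The use of a factor structure to detect small loadings has a parallel in sparse principal components (Birnbaum et al. (2013)).

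## 2 Model Selection using HEDGE

Cluster $i=1,\ldots,n$ has responses $y_i=(y_{i1},\ldots,y_{im})$ and an $m\times p$ covariate matrix $X_i$ with rows $x_{ij}^T$. A set $\alpha_c$ of $p_c\le p$ covariates are candidates for a random effect, and the corresponding columns form $Z_i$. Given the linear predictor

$$\eta_i=X_i\beta+Z_i\Gamma\zeta_i+\phi^{1/2}\varepsilon_i,$$

the responses are independent with a known density $g(y_{ij}|\eta_{ij})$, relative to Lebesgue measure or counting measure on the integers. Here $\zeta_i$ and $\varepsilon_i$ are standard normal vectors, independent of each other and of $X_i$. The random effects $\Gamma\zeta_i$ have covariance $\Sigma=\Gamma\Gamma^T$.

For Gaussian responses whose error variance $\sigma^2$ has a known lower bound $\sigma_*^2>0$, we take $g$ to have variance $\sigma_*^2$ and put $\phi=\sigma^2-\sigma_*^2$. For Bernoulli and Poisson responses, $\phi$ is omitted throughout.

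Write $\theta=(\beta,\Sigma,\phi)$ and $\Psi=(\beta,\Gamma,\phi)$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. With $F_y(\eta)=\prod_jg(y_j|\eta_j)$, the density of a cluster given its covariates is $f(y|\Psi)=\mathrm E_{\zeta,\varepsilon}F_y(\eta)$, also written $f(y|\theta)$. For known constants $\kappa_0$ and $\bar r$, the parameter space is

$$\Theta=\{\theta:\|\beta\|\le\kappa_0,\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma\le\kappa_0,\ \mathrm{rank}\,\Sigma\le\bar r,\ 0\le\phi\le\kappa_0\}.$$

Let $\gamma_k$ be the row of $\Gamma$ for covariate $k$, and let $\Psi_k=(\beta_k,\gamma_k)$, with $\gamma_k$ absent if $k\notin\alpha_c$. Note that $\|\gamma_k\|^2=\Sigma_{kk}$. The true covariance has rank $r_0$, and we fix a $p_c\times r_0$ factor $\Gamma_0$. The true hierarchical model has fixed effects on $\alpha_0$ and random effects on $\alpha_{0c}\subseteq\alpha_0$, where

$$\alpha_0=\{k:\Psi_{0k}\ne0\},\qquad \alpha_{0c}=\{k:\gamma_{0k}\neq0\},\qquad s=|\alpha_0|.$$

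Put $L=\log n$, $\Lambda=\log(np)$ and $K=\lceil L\rceil$. Define

$$g_R=\sup\{|g(y|w)|:|y|\le R,\ w\in\mathbb C,\ |\mathrm{Im}\,w|\le1\},\qquad \omega_R=R(2R+1)^m(1+g_R)^m,$$

which are finite under condition (C1) below, and let $\mathcal Y_R=\{y:\max_j|y_j|\le R\}$. We take $R$ to be the largest integer with $\omega_R^3\le L$, so that $R\to\infty$ slowly. All definitions are for sufficiently large $n$.

**The debiased fit.** Suppose a pilot estimate $\tilde\Psi$ is given. Since $\Gamma$ and $\Gamma O$ give the same model for every orthogonal $O$, we follow Journée et al. (2010) and move only in the directions

$$\mathcal V=\{v=(v_\beta,v_\Gamma,v_\phi):\tilde\Gamma^Tv_\Gamma\text{ is symmetric}\}.$$

Let $D^kf$ denote the $k$th derivative of $f$ in $\Psi$. For cluster $i$, define a damped score and associated multilinear maps by

$$\psi(y)=\mathbb 1_{\{y\in\mathcal Y_R\}}\frac{\nabla f(y|\tilde\Psi)}{f(y|\tilde\Psi)+1/R},\qquad W_0=\psi(y_i)-\int\psi(y)f(y|\tilde\Psi)\,dy,$$

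$$W_k[v_1,\ldots,v_k]=\frac1{k!}\int\psi(y)\,D^kf(y|\tilde\Psi)[v_1,\ldots,v_k]\,dy,\qquad k\ge1.$$

To fit a subspace $\mathcal T\subseteq\mathcal V$, take $K+1$ disjoint blocks of $N$ clusters, numbered $0,\ldots,K$. Average the symmetric matrix $W_1$ over block 0 and compress it to $\mathcal T$. Let $M$ be the inverse of this compression, extended by zero on $\mathcal T^\perp$, with $M=0$ if the inverse does not exist. With bars denoting averages over one of the other blocks, put

$$\hat A_0=M\bar W_0,\qquad \hat A_1[v]=v-M\bar W_1[v],\qquad \hat A_k=-M\bar W_k\quad(k\ge2).$$

Let $t$ be a rooted tree with ordered children and $|t|\le K$ nodes, and assign block $j$ to its $j$th node in depth-first order. If the root has subtrees $t_1,\ldots,t_k$, define recursively $V_t=\hat A_k[V_{t_1},\ldots,V_{t_k}]$, each node using its own block. A leaf has the value $\hat A_0$. The debiased fit on $\mathcal T$ is $\tilde\Psi+\hat v$, where

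$$\hat v=\sum_{|t|\le K}V_t. \tag{1}$$

The tree with one node gives a scoring step, and the remaining trees remove its bias.

**The estimator.** Set

$$\bar s=\Big\lfloor\frac n{\Lambda L^{100}}\Big\rfloor,\quad N_0=\Big\lfloor\frac n{L^2}\Big\rfloor,\quad N_1=\Big\lfloor\frac n{\Lambda L^4}\Big\rfloor,\quad J=2\lceil16\Lambda\rceil+1,\quad\tau=L^3\sqrt{\frac\Lambda n}.$$

For a set $T$ of covariates, let $\mathcal V_T$ consist of the $v\in\mathcal V$ whose component $v_k$ for covariate $k$ vanishes for all $k\notin T$. Each step below, and each round of Step 2, uses new clusters.

*Step 1 (pilot).* On $N_0$ clusters, let $\check\theta$ minimize the integrated squared error criterion (Scott (2001))

$$\frac1{N_0}\sum_i\Big\{\int_{\mathcal Y_R}f(y|\theta)^2dy-2\cdot\mathbb 1_{\{y_i\in\mathcal Y_R\}}f(y_i|\theta)\Big\} \tag{2}$$

over the $\theta\in\Theta$ with at most $\bar s$ active covariates. Let $\hat r$ be the number of eigenvalues of $\check\Sigma$ above $1/L$. Form $\tilde\Gamma$ from the corresponding eigenvectors, scaled by the square roots of the eigenvalues. Put $\tilde\Psi=(\check\beta,\tilde\Gamma,\check\phi)$, and let $T$ be its set of active covariates.

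*Step 2 (forward search).* Repeat the following $\lceil L^2\rceil$ times. Take $J$ disjoint collections of $K+1$ blocks of size $N_1$. For every $k\notin T$, fit $\mathcal V_{T\cup\{k\}}$ on each collection, and let $\hat u_k$ be the median of the $J$ values of $\|\hat v_k\|$. Add to $T$ the $\bar s$ covariates with the largest $\hat u_k$, or all remaining covariates if there are fewer.

*Step 3 (hierarchical thresholding).* Fit $\mathcal V_T$ on $J$ further collections. Let $\hat\alpha$ contain the covariates for which the median fitted value of $\|\Psi_k\|$ exceeds $\tau$. Let $\hat\alpha_c$ contain those for which the median fitted value of $\|\gamma_k\|$ exceeds $\tau$.

*Step 4 (refit).* In the pilot, set to zero the fixed effects outside $\hat\alpha$ and the rows outside $\hat\alpha_c$, and redefine $\mathcal V$ accordingly. Fit the subspace of $\mathcal V$ having the same zeros, with blocks of size $N_0$. For the tree with one node, use all clusters not used elsewhere. The result is the HEDGE estimator $\hat\Psi$, and $\hat\theta=(\hat\beta,\hat\Gamma\hat\Gamma^T,\hat\phi)$.

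Since $\|\gamma_k\|\le\|\Psi_k\|$, we have $\hat\alpha_c\subseteq\hat\alpha$ in every sample. This is the nesting of groups introduced by Hui et al. (2017a). The pilot and all the blocks use $O(KN_0+L^2JKN_1)=O(n/L)$ clusters, so the final scoring step has $n\{1-o(1)\}$ clusters.

## 3 Asymptotic Properties

The quantities $m$, $\bar r$, $\kappa_0$ and $g$ are fixed, while $p$, $p_c$, $\theta_0$ and the covariate distribution may change with $n$. Let $U=\nabla\log f(y_i|\Psi_0)$ be the score of one cluster, and let $\mathcal I=\mathrm E(UU^T)$. We require the following conditions for some constants $\kappa$ and $R_0$.

**(C1)** The density $g(y|w)$ is positive for real $w$ and analytic on a neighborhood of the strip $|\mathrm{Im}\,w|\le1$, with $g_R<\infty$ for every $R$.

**(C2)** The clusters are independent and identically distributed, and $(\mathrm E|a^Tx_{ij}|^q)^{1/q}\le\kappa\sqrt q\,\|a\|$ for all $a$, $j$ and $q\ge2$.

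**(C3)** (a) For all $\theta\in\Theta$,
$$\mathrm E\int_{\mathcal Y_{R_0}}\{f(y|\theta)-f(y|\theta_0)\}^2dy\ge\kappa^{-1}\|\theta-\theta_0\|^2.$$
(b) $\mathrm E(U|X_i)=0$, and $\mathrm E\langle v,U\rangle^4\le\kappa\|v\|^4$ for all $v$.

**(C4)** $\theta_0\in\Theta$, each of $\|\beta_0\|$, $\mathrm{tr}\,\Sigma_0$ and $\phi_0$ is at most $\kappa_0/2$, and the non-zero eigenvalues of $\Sigma_0$ are at least $1/\kappa$.

**(C5)** $\|\Psi_{0k}\|\ge L^4\sqrt{\Lambda/n}$ for $k\in\alpha_0$, and $\|\gamma_{0k}\|\ge L^4\sqrt{\Lambda/n}$ for $k\in\alpha_{0c}$.

**(C6)** $1\le s\le n/(\Lambda L^{100})$.

Condition (C3a) is a quantitative form of identifiability. It is stated in terms of $\Sigma$, since $\mathcal I$ is singular along rotations whenever $r_0\geq2$. Condition (C5) places no lower bound on the fixed effect of a covariate whose random effect is active. Conditions (C1)-(C3) hold in the usual models, however large $p$, $p_c$ and $s$ are.

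**Proposition 1.** *Let $m\ge2$ and $x_{ij}=(1,\xi_{ij})$, where $(\xi_{i1},\ldots,\xi_{im})$ are independent copies of a centered Gaussian vector whose covariance eigenvalues are bounded away from zero and infinity. Let $\theta_0\in\Theta$. Then (C1)-(C3) hold for Gaussian responses with the identity link and for Bernoulli responses with the logit link. They hold for Poisson responses with the log link if $\mathrm E(y_{ij}^4)$ is bounded.*

We begin with the consistency of HEDGE.

**Theorem 1.** *Under (C1)-(C6), the HEDGE estimator satisfies*

*(a) Estimation consistency: $\|\hat\theta-\theta_0\|=O_p(\sqrt{s/n})$.*

*(b) Selection consistency: $P(\hat\alpha=\alpha_0,\ \hat\alpha_c=\alpha_{0c},\ \hat r=r_0)\to1$.*

The rate in (a) involves only the number of active covariates, whereas that of Hui et al. (2017a) involves the number of candidate fixed effects.

Let $\mathcal E$ be the space of directions $v$ with $v_\beta$ supported on $\alpha_0$ and the rows of $v_\Gamma$ supported on $\alpha_{0c}$. The identifiable directions of the true model form the subspace

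$$\mathcal T_0=\{v\in\mathcal E:\Gamma_0^Tv_\Gamma\text{ is symmetric}\}.$$

The compression $\mathcal I_0$ of $\mathcal I$ to $\mathcal T_0$ is the Fisher information available to an oracle who knows $\alpha_0$, $\alpha_{0c}$ and $r_0$. Let $\hat\Psi^\circ=(\hat\beta,\hat\Gamma\hat O,\hat\phi)$, where the orthogonal matrix $\hat O$ minimizes $\|\hat\Gamma O-\Gamma_0\|$. This rotation does not change $\hat\theta$, and $\hat\Psi^\circ-\Psi_0\in\mathcal T_0$ on the event in Theorem 1(b).

**Theorem 2.** *Assume (C1)-(C6). Let $q$ be fixed, and let $B_n:\mathcal T_0\to\mathbb R^q$ be linear maps with $B_nB_n^T\to G$. Then*

$$\sqrt n\,B_n\mathcal I_0^{1/2}(\hat\Psi^\circ-\Psi_0)\xrightarrow{d}\mathcal N(0,G).$$

Together, Theorems 1 and 2 give the oracle property. They cover, for example, logistic models with the design of Proposition 1, $m=2$, $p=p_c\approx\exp(n^{0.05})$, and $s\approx n^{0.9}$ covariates whose fixed effects and loadings on a common factor are of order $s^{-1/2}$.

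The next result shows that some bias correction is needed. It rests on the familiar downward bias of likelihood estimates of variance (Neyman and Scott (1948)).

**Proposition 2.** *Let $m=2$ and $y_{ij}=\beta_c+\gamma\zeta_i+(-1)^j\xi_i^T\beta_f+\sigma\varepsilon_{ij}$, with $\xi_i\sim\mathcal N(0,I_{p_f})$ and true values $\beta_c=\gamma=\sigma=1$. Suppose $p_f/\sqrt n\to\infty$, $p_f/n\to0$, $\lambda\ge0$ and $\lambda\sqrt{np_f}\to0$. With $\ell$ the log-likelihood, any consistent local maximizer of the CREPE criterion with unit weights,*

$$\ell-n\lambda\{\|\beta_f\|_1+(\beta_c^2+|\gamma|)^{1/2}\},$$

*satisfies $\sqrt n(\hat\sigma^2-1)\to-\infty$ in probability. If all entries of $\beta_f$ equal $p_f^{-1/2}$ and $p_f\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, this model satisfies (C1)-(C6) for suitable constants.*

The case $\lambda=0$ is maximum likelihood in the true model. The growth condition of Hui et al. (2017a) admits $p_f\approx n^{0.6}$ active effects, with $\lambda=n^{-0.9}$ and their power parameter equal to 7. That condition is therefore not enough to control the bias of CREPE.

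Finally, the signal condition cannot be weakened by much.

**Proposition 3.** *Consider Gaussian or Bernoulli logit responses under (C2), with $p_c\to\infty$, and let $e_k$ denote the $k$th unit vector. There is $c>0$ such that, for $a^2=c\log(p_c)/n$ and all large $n$, every selection procedure errs with probability at least $1/2$ under one of the models $\beta=0$, $\Gamma=e_1+ae_k$, $2\le k\le p_c$. The same is true of the models $\beta=ae_k$, $\Sigma=0$, $1\le k\le p$, with $a^2=c\log(p)/n$.*

When $\log p_c\asymp\Lambda$, condition (C5) is thus sharp up to the factor $L^4$. A parameter of bounded norm has only $O(n/\Lambda)$ effects of size $\sqrt{\Lambda/n}$, and (C6) reaches this number up to a power of $L$. All proofs are in the Supplementary Material.

## 4 Estimation

The derivatives needed in (1) are explicit. Let $\partial$ denote differentiation in $\eta$, and put

$$\mathcal D_v=(Xv_\beta+Zv_\Gamma\zeta)^T\partial+\frac{v_\phi}2\sum_{j=1}^m\partial_j^2 .$$

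Differentiating under the expectation, and using the heat equation for $\phi$, gives

$$D^kf(y|\Psi)[v_1,\ldots,v_k]=\mathrm E_{\zeta,\varepsilon}\{\mathcal D_{v_1}\cdots\mathcal D_{v_k}F_y(\eta)\}. \tag{3}$$

Derivatives at $\phi=0$ are one-sided, and (3) defines their multilinear extension. All integrals involved have bounded dimension, and (1) has fewer than $4^K\le4n^{1.39}$ terms.

Step 1 is a non-convex search over supports, and we do not claim a polynomial-time algorithm for it. The proofs use only that $\check\theta\in\Theta$ has at most $\bar s$ active covariates and error $o_p(L^{-22})$. Any estimator with these properties, computed from the same clusters, may replace it.

## 5 Discussion

Growing cluster sizes are not needed for an ultra high-dimensional oracle property when the random effects covariance has bounded rank. Our assumptions do not formally contain those of Hui et al. (2017a), since we require random covariates, bounded parameter norms, an analytic response density and global identifiability.

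The exponent 100 comes from crude bounds. With it and the repeated sample splitting, the theory says what is attainable asymptotically and gives no guarantee at ordinary sample sizes, and we report no numerical study. Growing rank, the exact logarithmic factors, and a tractable pilot are not addressed here.

## Supplementary Material

Throughout, $n$ is large, and $c$ and $C$ denote positive constants depending only on the fixed quantities in the conditions. Put $\rho=L^{-22}$, and define the random seminorm $\|v\|_X=\|Xv_\beta\|+\|Zv_\Gamma\|+|v_\phi|$. By (C2),

$$(\mathrm E\|v\|_X^q)^{1/q}\le C\sqrt q\,\|v\|,\qquad q\ge2. \tag{S1}$$

For $y\in\mathcal Y_R$, Cauchy's estimate bounds every derivative of $F_y$ of order at most $2k$ by $(2k)!\,g_R^m$. Also $(2k)!/k!\le(2k)^k$ and $\mathrm E(1+\|\zeta\|)^k\le(Ck)^{k/2}$. Hence (3) gives, for $k\ge1$ and uniformly in $\Psi$,

$$\frac1{k!}\big|D^kf(y|\Psi)[v_1,\ldots,v_k]\big|\le g_R^m(Ck)^{3k/2}\prod_j\|v_j\|_X,\qquad y\in\mathcal Y_R. \tag{S2}$$

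### S.1 The pilot

Call a pilot *good* if $\tilde\Gamma$ has $r_0$ columns, $\tilde\phi\ge0$, and $\delta=\Psi_0-\tilde\Psi$ satisfies $\delta\in\mathcal V$ and $\|\delta\|\le\rho$. Replacing $\tilde\Gamma$ by $\tilde\Gamma O$ rotates every debiased fit by $O$ and leaves the selected sets unchanged. We may therefore rotate the pilot freely in the analysis.

**Lemma 1.** *With probability tending to one, the pilot from Step 1 is good after a rotation.*

*Proof.* Represent each admissible $\Sigma$ by a factor with $\bar r$ columns. The search set is then contained in at most $p^{\bar s}$ bounded sets, each of dimension at most $C\bar s$. Split these into at most $\exp(C\bar s\Lambda)$ cells in total, each of diameter at most $1/n$.

A summand of (2) is bounded by $C\omega_R^2\le CL$. By (S2), its oscillation over a cell is at most $CLn^{-1}(\sum_j\|e_j\|_X^2)^{1/2}$, where the $e_j$ are the coordinate vectors of that support. By (S1), this has expectation at most $CL\sqrt{\bar s}/n$.

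Apply Hoeffding's inequality to the supremum and infimum of the summand over each cell, and take a union bound. With probability tending to one, (2) is uniformly within

$$CL\sqrt{\bar s\Lambda/N_0}\le CL^{-48}$$

of its expectation. This expectation exceeds its value at $\theta_0$ by $\mathrm E\int_{\mathcal Y_R}\{f(y|\theta)-f(y|\theta_0)\}^2dy$. Since $s\le\bar s$ and $R\ge R_0$, condition (C3a) yields $\|\check\theta-\theta_0\|\le CL^{-24}$.

Weyl's inequality and (C4) now give $\hat r=r_0$. As $\tilde\Gamma\tilde\Gamma^T$ is a best approximation of rank $r_0$ to $\check\Sigma$, we have $\|\tilde\Gamma\tilde\Gamma^T-\Sigma_0\|\le2\|\check\Sigma-\Sigma_0\|$. For $r_0\ge1$, Lemma 5.4 of Tu et al. (2016) states that

$$\min_O\|\tilde\Gamma O-\Gamma_0\|^2\le\frac{\|\tilde\Gamma\tilde\Gamma^T-\Gamma_0\Gamma_0^T\|^2}{2(\sqrt2-1)\,\sigma_{\min}(\Gamma_0)^2},$$

where $\sigma_{\min}$ is the smallest singular value. After the optimal rotation, $\tilde\Gamma^T\Gamma_0$ is symmetric. Thus $\delta\in\mathcal V$ and $\|\delta\|\le CL^{-24}\le\rho$. ∎

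From now on we condition on a good pilot. All bounds are uniform over good pilots.

### S.2 The population equation

Let $H_k=\mathrm E\,W_k$, let $\mathbb B=\{v:\|v\|\le2L^{-19}\}$, and define

$$\Phi(v)=H_0-\sum_{k=1}^KH_k[v,\ldots,v].$$

**Lemma 2.**

*(a) For unit vectors and $0\le k\le K$, $(\mathrm E\langle w,W_k[v_1,\ldots,v_k]\rangle^2)^{1/2}\le(CL^2)^{k+1}$. Moreover, $\|H_0\|\le CL\rho$ and $\|\Phi(\delta)\|\le n^{-2}$.*

*(b) $\sup_{\|w\|=1}\mathrm E\langle w,W_0-U\rangle^2\to0$ and $\|H_1-\mathcal I\|_{op}\to0$. Both $H_1$ and $\mathcal I$ have operator norm at most $C$, and their quadratic forms are at least $c\|v\|^2$ on $\mathcal V$. Also $\mathcal I_0\succeq cI$.*

*(c) For $v,v'\in\mathbb B\cap\mathcal V$,*

$$\|\Phi(v)-\Phi(v')-H_1(v'-v)\|\le CL^{-10}\|v-v'\|, \tag{S3}$$

$$\|\Phi(v)-\Phi(v')\|\le C\|v-v'\|,\qquad\langle\Phi(v)-\Phi(v'),v'-v\rangle\ge c\|v-v'\|^2. \tag{S4}$$

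*Proof.* (a) By (S2), $|\langle w,\psi(y)\rangle|\le C\omega_R\|w\|_X$. This bounds $W_0$, and for $k\ge1$ it gives

$$|\langle w,W_k[v_1,\ldots,v_k]\rangle|\le CL(Ck)^{3k/2}\|w\|_X\prod_j\|v_j\|_X. \tag{S5}$$

Hölder's inequality and (S1) with $q=2(k+1)$ prove the first claim. Next,

$$\mathrm E(W_0|X)=\int\psi(y)\{f(y|\tilde\Psi+\delta)-f(y|\tilde\Psi)\}\,dy.$$

The mean value theorem and (S2) give $\|H_0\|\le CL\rho$. Taylor's theorem to order $K$, with the remainder bounded as in (S5), gives $\|\Phi(\delta)\|\le(CL^2)^{K+2}\rho^{K+1}\le n^{-2}$.

(b) Let $\psi^0$, $W_0^0$ and $W_1^0$ be defined with $\Psi_0$ in place of $\tilde\Psi$. By (S2), $|\langle w,\psi-\psi^0\rangle|\le C\omega_R^2\|w\|_X\|\delta\|_X$. Therefore

$$|\langle w,W_0-W_0^0\rangle|\le CL\|w\|_X\|\delta\|_X,\qquad|\langle w,(W_1-W_1^0)v\rangle|\le CL\|w\|_X\|v\|_X\|\delta\|_X.$$

For unit vectors, both have root mean square $O(L\rho)=o(1)$.

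Write $\psi^0(y_i)=(1-\chi)U$, where $\chi=1$ outside $\mathcal Y_R$ and $\chi=\{1+Rf(y_i|\Psi_0)\}^{-1}$ inside it. By (C3b),

$$W_0^0=U-\{\chi U-\mathrm E(\chi U|X)\},\qquad\mathrm E\,W_1^0=\mathcal I-\mathrm E(\chi UU^T).$$

Since $0\le\chi\le1$, the two limits follow from (C3b) and the Cauchy-Schwarz inequality once $\mathrm E\chi\to0$. For any fixed $R'\le R$,

$$\mathrm E\chi\le P(y_i\notin\mathcal Y_{R'})+(2R'+1)^m/R.$$

The linear predictors have bounded second moments, and $w\mapsto g(\cdot|w)$ is continuous in total variation by Scheffé's lemma. Hence the responses are tight uniformly in $n$, and $\mathrm E\chi\to0$.

The upper bounds follow from (C3b). For the lower bounds, apply (C3a) at $\Psi_0+\epsilon v$, choosing the sign of $v$ so that $v_\phi\ge0$. This point corresponds to an element of $\Theta$ for small $\epsilon>0$, by (C4). Divide by $\epsilon^2$, let $\epsilon\downarrow0$, and use $f\le g_{R_0}^m$ on $\mathcal Y_{R_0}$ to obtain

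$$\langle v,\mathcal Iv\rangle\ge c\big(\|v_\beta\|^2+\|\Gamma_0v_\Gamma^T+v_\Gamma\Gamma_0^T\|^2+v_\phi^2\big).$$

Whenever $\Gamma^Tv_\Gamma$ is symmetric,

$$\|\Gamma v_\Gamma^T+v_\Gamma\Gamma^T\|^2=2\|\Gamma v_\Gamma^T\|^2+2\|\Gamma^Tv_\Gamma\|^2\ge2\sigma_{\min}(\Gamma)^2\|v_\Gamma\|^2.$$

Taking $\Gamma=\Gamma_0$ gives the bound on $\mathcal T_0$. Taking $\Gamma=\tilde\Gamma$ and using $\|\tilde\Gamma-\Gamma_0\|\le\rho$ gives the bound on $\mathcal V$.

(c) By (a), the left side of (S3) is at most $\sum_{k\ge2}kL^{3(k+1)}(2L^{-19})^{k-1}\|v-v'\|$. This proves (S3), and (S4) then follows from (b). ∎

### S.3 The debiased fit

For $\mathcal T\subseteq\mathcal V$, let $\mathcal I_{\mathcal T}^{-1}$ be the inverse of the compression of $\mathcal I$ to $\mathcal T$, extended by zero.

**Lemma 3.** *Let $\mathcal T\subseteq\mathcal V$ be a fixed subspace of dimension $d$, with $d/N\le L^{-48}$ and $N\le n$.*

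*(a) There is a unique $v_{\mathcal T}\in\mathcal T\cap\mathbb B$ with $\Phi(v_{\mathcal T})\perp\mathcal T$. If $\delta\in\mathcal T$, then $\|v_{\mathcal T}-\delta\|\le Cn^{-2}$.*

*(b) There is an event determined by block 0, of probability $1-O(L^{-1/2})$, on which $\|M-\mathcal I_{\mathcal T}^{-1}\|_{op}=o(1)$ and*

$$\hat v-v_{\mathcal T}=M(\bar W_0-H_0)+e,\qquad\sup_{\|w\|=1}\mathrm E(\langle w,e\rangle^2|M)\le\frac C{L^4N}.$$

*Here $\bar W_0$ is the average used by the tree with one node.*

*Proof.* We first control $M$. Let $Y$ be the compression of $W_1$ to $\mathcal T$, and let $\xi^2=\sum_j\|e_j\|_X^2$ for an orthonormal basis $\{e_j\}$ of $\mathcal T$. By (S5), $\|Yv\|\le CL\xi\|v\|_X$ and $\|Y\|_{op}\le CL\xi^2$. By (S1), $(\mathrm E\xi^{2q})^{1/q}\le Cqd$. Taking $q=2$ and $q=L$ gives

$$\|\mathrm EY^2\|_{op}\le CL^2d,\qquad\big(\mathrm E\max_{i\le N}\|Y_i\|_{op}^2\big)^{1/2}\le CL^2d.$$

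For independent, centered, symmetric $d\times d$ matrices $S_i$, the main theorem of Tropp (2016) gives

$$\Big(\mathrm E\big\|\textstyle\sum_iS_i\big\|_{op}^2\Big)^{1/2}\le\Big(C_d\big\|\sum_i\mathrm ES_i^2\big\|_{op}\Big)^{1/2}+C_d\Big(\mathrm E\max_i\|S_i\|_{op}^2\Big)^{1/2},$$

where $C_d=4(1+2\lceil\log2d\rceil)$. The root mean square of $\|\bar Y-\mathrm EY\|_{op}$ is therefore at most

$$CL^{3/2}\sqrt{d/N}+CL^3d/N\le C\rho L^{-1/2}.$$

With probability $1-O(L^{-1/2})$, this error is at most $\rho L^{-1/4}$. By Lemma 2(b), we then have

$$\|M\|_{op}\le C,\qquad\|v-MH_1v\|\le\rho\|v\|\quad(v\in\mathcal T),\qquad\|M-\mathcal I_{\mathcal T}^{-1}\|_{op}=o(1).$$

Fix such an $M$. Let $A_k=\mathrm E\hat A_k$, and put $a_k=L^{3(k+1)}\rho$ for $k\le1$ and $a_k=L^{3(k+1)}$ for $k\ge2$. For unit vectors in $\mathcal T$ and $k\le K$, Lemma 2(a) gives

$$\|A_k[v_1,\ldots,v_k]\|\le\frac{a_k}2,\qquad\mathrm{sd}\langle w,\hat A_k[v_1,\ldots,v_k]\rangle\le\frac{L^{3(k+1)}}{2\sqrt N}\le\frac{a_k}{\rho\sqrt N}. \tag{S6}$$

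Summing the variances over a basis and using $d/N\le\rho^2$ shows that $\mathrm E\|\hat A_k[v_1,\ldots,v_k]\|^2\le a_k^2$.

Let $a(t)$ be the product of the $a_k$ over the nodes of $t$, where $k$ is the number of children of the node. We claim that

$$\mathrm E\|V_t\|^2\le a(t)^2,\qquad\mathrm{sd}\langle w,V_t\rangle\le\frac{|t|\,a(t)}{\rho\sqrt N}\|w\|. \tag{S7}$$

The root and its subtrees use independent blocks. So $\mathrm EV_t=A_k[\mathrm EV_{t_1},\ldots,\mathrm EV_{t_k}]$, and the first bound follows by induction. For the second, write

$$V_t-\mathrm EV_t=(\hat A_k-A_k)[V_{t_1},\ldots,V_{t_k}]+\sum_{j=1}^kA_k[\mathrm EV_{t_1},\ldots,\mathrm EV_{t_{j-1}},V_{t_j}-\mathrm EV_{t_j},V_{t_{j+1}},\ldots,V_{t_k}],$$

and take the inner product with a unit vector $w$. By (S6), the first term has root mean square at most $a(t)/(\rho\sqrt N)$. Given the other subtrees, the $j$th summand is a fixed linear functional of $V_{t_j}-\mathrm EV_{t_j}$. The norm of this functional is at most $a_k$ times the product of the norms of the other arguments. By induction, the summand has root mean square at most $|t_j|a(t)/(\rho\sqrt N)$. Adding these bounds proves (S7).

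The numbers of children in $t$ sum to $|t|-1$, so at least $(|t|+1)/2$ nodes have at most one child. Hence

$$a(t)\le L^{3(2|t|-1)}\rho^{(|t|+1)/2}=L^{-19}L^{-5(|t|-1)}.$$

There are at most $4^{j-1}$ ordered rooted trees with $j$ nodes. Define $\mathrm EV_t$ by its recursion for every finite tree in which each node has at most $K$ children. The sum of these vectors converges absolutely to some $v^*\in\mathcal T\cap\mathbb B$. Grouping trees by the number of children of the root gives

$$v^*=\sum_{k=0}^KA_k[v^*,\ldots,v^*]=v^*+M\Phi(v^*).$$

Thus $\Phi(v^*)\perp\mathcal T$. By (S4), there is only one such point in $\mathcal T\cap\mathbb B$, so $v_{\mathcal T}=v^*$ does not depend on $M$. If $\delta\in\mathcal T$, then (S4) gives $c\|v_{\mathcal T}-\delta\|\le\|\Phi(\delta)\|\le n^{-2}$. This proves (a).

Finally,

$$e=\sum_{2\le|t|\le K}(V_t-\mathrm EV_t)-\sum_{|t|>K}\mathrm EV_t.$$

The second sum has norm at most $(4L^{-5})^K\le n^{-2}$. By (S7), the first has standard deviation at most

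$$L^3N^{-1/2}\sum_{j\ge2}j(4L^{-5})^{j-1}\le CL^{-2}N^{-1/2}$$

in every unit direction. This proves (b). ∎

### S.4 Proof of Theorem 1(b)

Write $v^T$ for $v_{\mathcal V_T}$ in this subsection. Every subspace fitted in Steps 2 and 3 has dimension $d\le CL^2\bar s$, so $d/N_1\le CL^{-94}$. Lemma 3 therefore applies, conditionally on the earlier rounds.

*Accuracy of the medians.* On the event in Lemma 3(b), each coordinate of a fit has mean squared error at most $C/N_1$ about its target, by Lemma 2(b) and (C3b). Each covariate has at most $\bar r+1$ coordinates, and $N_1\tau^2\to\infty$. So the norm computed on one collection is within $\tau/2$ of its target with probability at least $3/4$.

By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-J/8}\le(np)^{-4}$. A union bound shows that, with probability tending to one, all medians in Steps 2 and 3 are within $\tau/2$ of their targets. We work on this event.

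*The targets in Step 2.* Fix a round with current set $T$. Since $T$ contains the support of the pilot, the coordinates of covariates outside $T$ are unconstrained in $\mathcal V$. Put $h=\Phi(v^T)$. For $k\notin T$, put $\Delta=v^{T\cup\{k\}}-v^T$, so that $u_k=\|\Delta_k\|$ is the target of $\hat u_k$.

The projection of $\Phi(v^T)-\Phi(v^{T\cup\{k\}})$ on $\mathcal V_{T\cup\{k\}}$ is $h_k$. Hence (S4) gives $c\|\Delta\|^2\le\|h_k\|u_k$ and $\|h_k\|\le C\|\Delta\|$. As $u_k\le\|\Delta\|$, it follows that

$$c\|h_k\|\le u_k\le C\|h_k\|. \tag{S8}$$

*Progress in one round.* Define

$$Q(T)=\min_{v\in\mathcal V_T}\langle\delta-v,H_1(\delta-v)\rangle.$$

Let $v'$ be the minimizer, and put $Q=Q(T)$ and $z=H_1(\delta-v')$. Then $z\perp\mathcal V_T$, $Q\le C\rho^2$ and $\|v'\|\le C\rho$.

Suppose the set $S=\alpha_0\setminus T$ has $j\ge1$ elements. Outside $T$, the vector $\delta$ agrees with $\Psi_0$. Therefore $\delta-\delta_S\in\mathcal V_T$, and by (C5),

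$$Q\ge c\|\delta_S\|^2\ge cjL^2\tau^2. \tag{S9}$$

Moreover, $Q=\langle z_S,\delta_S\rangle\le C\|z_S\|\sqrt Q$, so $\|z_S\|\ge c\sqrt Q$.

By (S3), (S9) and $\|\Phi(\delta)\|\le n^{-2}$, we have $\|\Phi(v')-z\|=o(\sqrt Q)$. Both $z$ and $h$ are orthogonal to $\mathcal V_T$, so (S4) gives

$$c\|v^T-v'\|^2\le\langle\Phi(v')-z,\,v^T-v'\rangle.$$

Thus $\|v^T-v'\|=o(\sqrt Q)$, and (S4) then gives $\|h-z\|=o(\sqrt Q)$.

Let $S'$ consist of the $j$ covariates outside $T$ with the largest $\hat u_k$. These are all added, since $j\le s\le\bar s$. By (S8) and the accuracy of the medians,

$$\|h_{S'}\|\ge c\|u_{S'}\|\ge c(\|u_S\|-\tau\sqrt j)\ge c'\|h_S\|-C\tau\sqrt j .$$

By (S9), $\tau\sqrt j=o(\sqrt Q)$. Hence $\|z_{S'}\|\ge c\sqrt Q$. Taking $v=v'+az_{S'}$ with a sufficiently small constant $a>0$ yields

$$Q(T\cup S')\le Q-2a\|z_{S'}\|^2+Ca^2\|z_{S'}\|^2\le(1-c)Q.$$

If an active covariate were still missing after $\lceil L^2\rceil$ rounds, we would have $Q\le C(1-c)^{L^2}=o(1/n)$, contradicting (S9). So $\alpha_0\subseteq T$ at the end of Step 2.

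*Thresholding.* Now $\delta\in\mathcal V_T$, and Lemma 3(a) gives $\|\tilde\Psi+v^T-\Psi_0\|\le Cn^{-2}$. Each median in Step 3 is therefore within $\tau$ of the true norm. By (C5), each true norm is either zero or at least $L\tau$. Hence $\hat\alpha=\alpha_0$ and $\hat\alpha_c=\alpha_{0c}$. The rank was recovered in Lemma 1. ∎

### S.5 Proofs of Theorems 1(a) and 2

By Theorem 1(b), it suffices to analyze Step 4 with the true sets in place of the selected ones. Setting truly zero coordinates of a good pilot to zero cannot increase its error. After a further optimal rotation, the pilot is good again.

The fitted subspace is $\mathcal T=\mathcal E\cap\mathcal V$, of dimension at most $Cs$. Let $\bar U$ be the average score, restricted to $\mathcal E$, over the $n\{1-o(1)\}$ clusters used by the tree with one node. Apply Lemma 3 with $N=N_0$, noting that $1/(L^4N_0)=o(1/n)$. Together with Lemma 2(b), this gives

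$$\hat\Psi-\Psi_0=\mathcal I_{\mathcal T}^{-1}\bar U+e',\qquad\sup_{\|w\|=1}\mathrm E\langle w,e'\rangle^2=o(1/n), \tag{S10}$$

conditionally on the pilot and $M$, on an event of probability tending to one.

In particular, $\langle w,\hat\Psi-\Psi_0\rangle$ has conditional mean square at most $C/n$ for every unit $w$. Summing over a basis of $\mathcal T$ gives $\|\hat\Psi-\Psi_0\|=O_p(\sqrt{s/n})$. Since $\|\Gamma_0\|$ is bounded and $s/n\to0$, Theorem 1(a) follows.

It remains to pass from $\mathcal T$ to $\mathcal T_0$. Let $P_0$ be the orthogonal projection on $\mathcal T_0$. The orthogonal complement of $\mathcal T_0$ in $\mathcal E$ is

$$\mathcal S=\{(0,\Gamma_0\Omega,0):\Omega^T=-\Omega\}.$$

By rotation invariance, $U\perp\mathcal S$, so $\mathcal I$ vanishes on $\mathcal S$. Since $\mathcal I$ is positive definite on $\mathcal T$, and $\mathcal T$ has codimension $r_0(r_0-1)/2=\dim\mathcal S$ in $\mathcal E$, we have $\mathcal E=\mathcal T\oplus\mathcal S$.

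For $v=\mathcal I_{\mathcal T}^{-1}\bar U$, the vector $\mathcal Iv-\bar U$ is orthogonal to both $\mathcal T$ and $\mathcal S$, and hence to $\mathcal E$. Consequently,

$$P_0\mathcal I_{\mathcal T}^{-1}\bar U=\mathcal I_0^{-1}\bar U. \tag{S11}$$

Next, $\hat O$ is the orthogonal polar factor of

$$\hat\Gamma^T\Gamma_0=\Gamma_0^T\Gamma_0+(\hat\Gamma-\Gamma_0)^T\Gamma_0.$$

The last term consists of $r_0^2$ linear functionals of bounded norm, so it is $O_p(n^{-1/2})$ by (S10). The polar factor is smooth on invertible matrices, and the eigenvalues of $\Gamma_0^T\Gamma_0$ lie in $[1/\kappa,\kappa_0]$. Therefore $\hat O=I+\Omega+O_p(1/n)$, with $\Omega$ skew-symmetric and $O_p(n^{-1/2})$. As $\|\hat\Gamma-\Gamma_0\|=o_p(1)$,

$$\hat\Psi^\circ-\Psi_0=\hat\Psi-\Psi_0+(0,\Gamma_0\Omega,0)+o_p(n^{-1/2})$$

in norm. The left side belongs to $\mathcal T_0$. Applying $P_0$, and using (S10) and (S11), we obtain

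$$\sqrt nB_n\mathcal I_0^{1/2}(\hat\Psi^\circ-\Psi_0)=\sqrt nB_n\mathcal I_0^{-1/2}\bar U+o_p(1).$$

The summands on the right are independent and centered, with covariance $B_nB_n^T$. Their fourth moments are bounded, by (C3b) and Lemma 2(b). Lyapunov's central limit theorem completes the proof. ∎

### S.6 Proofs of the propositions

*Proof of Proposition 1.* Condition (C2) is immediate. On the strip $|\mathrm{Im}\,w|\le1$ we have $\mathrm{Re}\,e^w\ge|e^w|/2$. Hence $e^{yw}/(1+e^w)$ for $y\in\{0,1\}$, and $\exp(yw-e^w)/y!$ for each count $y$, are bounded there. The Gaussian density is also bounded on the strip. This gives (C1).

Let $\mu$ be the conditional mean of $y$ given $\eta$. By (3), $\langle v,U\rangle$ is the conditional expectation of $\mathcal D_vF_y/F_y$ given $(y,X)$. For Bernoulli and Poisson responses, this ratio is $(Xv_\beta+Zv_\Gamma\zeta)^T(y-\mu)$. For Gaussian responses, it is that expression divided by $\sigma_*^2$, plus $v_\phi(\|y-\mu\|^2-m\sigma_*^2)/(2\sigma_*^4)$. It has conditional mean zero given $X$, and the Jensen and Cauchy-Schwarz inequalities give (C3b). The Poisson case uses $\mathrm E\{(y_j-\mu_j)^4|\eta\}=\mu_j+3\mu_j^2$ and $\mathrm E\mu_j^4\le\mathrm Ey_j^4$.

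For (C3a), we first identify the model from two moments. Let $\mu(\cdot)$ be the inverse link and let $W\sim\mathcal N(a,b)$. Consider the map

$$(a,b)\mapsto\big(\mathrm E\mu(W),\ \mathrm E\mu(W)^2\big),\qquad b\ge0. \tag{S12}$$

Its Jacobian determinant is $\mu'(a)^3>0$ at $b=0$. For $b>0$, Gaussian integration by parts shows that the determinant is

$$b^{-1}\{\mathrm E\mu'(W)\}^2\,\mathrm{Cov}^*\{\mu(W),W\}>0,$$

where $\mathrm{Cov}^*$ refers to the law of $W$ reweighted by $\mu'(W)$. The first component of (S12) is strictly increasing in $a$, with a range that does not depend on $b$. Along each of its level curves, the second component is strictly increasing in $b$. So (S12) is injective.

Now $\theta$ and $\theta_0$ involve $\xi_{ij}$ only through its coordinates in an orthonormal basis of a subspace of dimension at most $2\bar r+2$. Passing to these coordinates preserves $\|\theta-\theta_0\|$. Their joint density over the $m$ visits is bounded below on the unit ball, uniformly over such subspaces. It therefore suffices to show that, in each of these finitely many dimensions, there are $R_0$ and $c>0$ with

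$$\int_{\|\xi\|\le1}\int_{\mathcal Y_{R_0}}\{f(y|\theta)-f(y|\theta')\}^2dy\,d\xi\ge c\|\theta-\theta'\|^2. \tag{S13}$$

Here $\theta$ and $\theta'$ range over the compact convex set defined like $\Theta$, with no rank constraint and with $Z=X$.

On this set, Gaussian interpolation shows that $f$ has the continuous directional derivative

$$\dot f=\mathrm E\big[(X\dot\beta)^T\partial F_y+\tfrac12\mathrm{tr}\{(X\dot\Sigma X^T+\dot\phi I)\partial^2F_y\}\big].$$

Suppose (S13) fails for $R_0=l$ and $c=1/l$, at points $\theta_l\ne\theta_l'$, for every integer $l$. Along a subsequence, $\theta_l\to\theta$, $\theta_l'\to\theta'$, and the normalized differences tend to a unit vector $\dot\theta$. By Fatou's lemma and continuity in $\xi$, one of two things holds on the whole ball. Either $\theta\ne\theta'$ and their densities agree, or $\theta=\theta'$ and $\dot f=0$ in the direction $\dot\theta$.

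Take $x_{i1}=x_{i2}=x=(1,\xi)$ with $\xi$ near zero. Then $(\mathrm Ey_{i1},\mathrm Ey_{i1}y_{i2})$ is the value of (S12) at $(x^T\beta,x^T\Sigma x)$. These moments can be differentiated under the integral, since the integrands grow at most exponentially in the Gaussian variables. In the first case, $x^T\beta=x^T\beta'$ and $x^T\Sigma x=x^T\Sigma'x$ for all such $\xi$, so $\beta=\beta'$ and $\Sigma=\Sigma'$. In the second case, the non-singular Jacobian gives $\dot\beta=0$ and $\dot\Sigma=0$. For Gaussian responses, $\mathrm Ey_{i1}^2$ then gives $\phi=\phi'$ or $\dot\phi=0$. Both cases are contradictions. ∎

*Proof of Proposition 2.* The differences $(y_{i2}-y_{i1})/\sqrt2$ follow a linear model with error variance $\sigma^2$ and a design matrix $\Xi$ having rows $\sqrt2\xi_i^T$. They are independent of the sums $(y_{i1}+y_{i2})/\sqrt2$, which have variance $\varsigma=\sigma^2+2\gamma^2$. Thus $\ell=\ell_1(\beta_f,\sigma^2)+\ell_2(\beta_c,\varsigma)$.

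Let $\hat e$ be the residual vector of the differences at the local maximizer. The optimality condition for $\beta_f$ gives $\|\Xi^T\hat e\|_\infty\le\hat\sigma^2n\lambda$. Since $p_f/n\to0$, we have $\|(\Xi^T\Xi)^{-1}\|_{op}=O_p(1/n)$. So $\|\hat e\|^2$ exceeds the least squares residual sum of squares by $O_p(np_f\lambda^2)=o_p(1)$. That sum of squares has the $\chi^2_{n-p_f}$ distribution.

The optimality condition for $\gamma$ gives $\partial\ell_2/\partial\varsigma=O_p(n\lambda)$. The condition for $\sigma^2$ then gives

$$\hat\sigma^2=\|\hat e\|^2/n+O_p(\lambda)=1-p_f/n+O_p(n^{-1/2}),$$

which proves the first claim.

For the second claim, (C4)-(C6) are immediate, and (C1), (C2) and (C3b) follow as in Proposition 1. The compactness argument for (S13) gives (C3a). Indeed, two parameter values involve at most two linear forms in $\xi_i$, and the conditional mean and covariance of $y_i$, as functions of $\xi_i$, depend affinely and injectively on $\theta$. ∎

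*Proof of Proposition 3.* Revealing $\zeta_i$ can only increase the Kullback-Leibler divergence between two models. Given $X_i$ and $\zeta_i$, the divergence for either response family is at most $C$ times the squared distance between the linear predictors. By (C2), the divergence between any two of the listed models, for the whole sample, is at most $Cna^2$.

As in Wainwright (2009), we apply Fano's inequality. For the first family, the largest error probability is at least

$$1-\frac{Cna^2+\log2}{\log(p_c-1)}.$$

This exceeds $1/2$ for small $c$ and large $n$. The same argument applies to the $p$ fixed effects models. ∎
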